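# The Complexity of Multi-Subspace Discovery without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to recover the number, the dimensions and the members of affine subspaces that may be dependent, when no model is assumed for the data inside them. For $K$ subspaces of $\mathbb R^D$, generalized PCA does this with an embedding of dimension about $D^K$. We prove that a cost of this size is unavoidable. Under the randomized Strong Exponential Time Hypothesis, for every $K\ge2$ and $\varepsilon>0$, no algorithm running in time $O(D^{K-\varepsilon})$ can tell data on $K$ hyperplanes from data with no subspace structure. This holds for unlimited noiseless points in general position on equally weighted, mutually orthogonal hyperplanes. Under the weaker Exponential Time Hypothesis, the complexity of discovery from algebraically generic data is $D^{\Theta(K)}$. The proof turns a Boolean formula into a random generator whose output lies on hyperplanes that the generator does not know. As applications, we obtain a sample lower bound for every method of fixed polynomial running time, and we show that covering $n$ points by hyperplanes has no fixed-parameter $n^{1-\varepsilon}$-approximation.

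## 1 Introduction

Sparse and low rank representations are standard tools for data on a union of subspaces [1,2,3]. Luo, Nie, Ding and Huang [1] stated the goal of these methods as the *multi-subspace discovery problem*: from unlabeled points, recover the number of affine subspaces, their dimensions and the membership of each point. They proposed a convex program for independent subspaces. That setting has two attractive features. No model is needed for the points inside a subspace, and the cost is a polynomial whose degree does not depend on the number of subspaces.

Independence fails as soon as two affine subspaces meet, or their dimensions add up to more than the ambient dimension. The classical methods for arbitrary arrangements are much more expensive. Generalized PCA (GPCA) works with $\binom{D+K}{K}$ monomials [4,5,6], and random sampling is exponential in the dimension of the subspaces [7]. For several Gaussian models, the dependence of the exponent on $K$ has recently been removed [8,9]. One would like to do the same for all well-sampled data in general position. Ordinary NP-hardness does not rule this out, since for each fixed $K$ algebraically generic data can be handled in polynomial time.

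In this paper we (1) show that the exponent must be at least $K$, under a standard worst-case hypothesis on satisfiability, (2) develop a linear representation of Boolean formulas from which arbitrarily many generic data points can be drawn, and (3) apply the result to representation models and to hyperplane covering.

## 2 Problem Description and Main Result

### 2.1 Discovery from Generic Data

Consider affine subspaces $V_1,\dots,V_K\subseteq\mathbb R^D$, none contained in another. Points are drawn independently from a mixture $\sum_k w_k\mu_k$, where the *component* $\mu_k$ is supported on $V_k$. There is no noise and there are no outliers. We use two notions of general position, one algebraic and one linear.

**Definition 1.** A distribution $\mu$ on an affine subspace $V$ is *$(t,\eta)$-generic* if $\mu\{Q=0\}\le\eta$ for every real polynomial $Q$ of degree at most $t$ that is not identically zero on $V$.

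A distribution with a density on $V$ is $(t,0)$-generic for all $t$. Definition 1 is the version of this property that makes sense at finite precision. We will often use the Schwartz–Zippel lemma [11], which says that the uniform distribution on a grid $\{1,\dots,R\}^d$ is $(t,t/R)$-generic on $\mathbb R^d$.

**Definition 2.** A sample drawn from hyperplanes, or from all of $\mathbb R^D$, is in *linear general position* if

- any $D$ points drawn from one hyperplane are affinely independent, and
- any $D+1$ points not all drawn from one hyperplane are affinely independent.

Algorithms are randomized and may draw as many points as they wish. Points have integer coordinates, and drawing a point costs its length in bits, which is at least $D$.

### 2.2 A Constructive Solution

The following upper bound is the polynomial differentiation method of [4,5,6]. It is not new, and we include the argument to confirm that it applies in the present model.

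**Proposition 1.** *Suppose that bounds $r\ge K$ and $w\le\min_k w_k$ are known and that every component is $(r,1/2)$-generic. Put $N=\binom{D+r}{r}$. Then $\lceil 40N/w\rceil$ points suffice to recover $V_1,\dots,V_K$ with probability $0.9$, in time polynomial in $N$, $1/w$ and the length of a point.*

*Proof.* Let $I$ be the space of polynomials of degree at most $r$ that vanish on the points drawn so far. While some member of $I$ does not vanish on $\bigcup_kV_k$, the next point lowers $\dim I$ with probability at least $w/2$. By Markov's inequality, with probability $0.95$ the final $I$ consists exactly of the polynomials of degree at most $r$ that vanish on the union.

For a data point $\mathbf x$, let
$$T_{\mathbf x}=\{\mathbf x+\mathbf v:\nabla Q(\mathbf x)^T\mathbf v=0\text{ for all }Q\in I\}.$$
This contains every $V_k$ through $\mathbf x$. Suppose that $\mathbf x$ lies only on $V_k$. For $j\ne k$ choose an affine function $\ell_j$ that vanishes on $V_j$ but not at $\mathbf x$. Then $\ell\prod_{j\neq k}\ell_j\in I$ for every affine $\ell$ vanishing on $V_k$, so $T_{\mathbf x}=V_k$.

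If $\mathbf x$ lies on two subspaces, then $T_{\mathbf x}$ lies in no $V_j$. A product of $K$ affine functions in $I$ is then nonzero on $T_{\mathbf x}$. We therefore output those $T_{\mathbf x}$ on which $I$ vanishes.

Finally, a draw from $\mu_k$ avoids the other subspaces with probability at least $1/2$, by genericity applied to a product $\prod_{j\ne k}\ell_j$ that is nonzero on $V_k$. Hence some $V_k$ is missed with probability at most $Ke^{-20N}<0.05$. ∎

### 2.3 The Lower Bound

Any method that recovers the number of subspaces, or their dimensions, can decide between the following two cases.

- $\mathsf H_0$: there is one subspace, namely $\mathbb R^D$.
- $\mathsf H_1$: there are $K$ hyperplanes with pairwise orthogonal normals, each of weight $1/K$.

Let $\lambda_j$ be the infimum of all $\alpha$ such that $j$-SAT on $\nu$ variables has a bounded-error randomized algorithm with running time $O(2^{\alpha\nu})$. Put $\lambda=\sup_j\lambda_j$. The randomized Exponential Time Hypothesis (ETH) implies $\lambda>0$, and its strong form (SETH) states that $\lambda=1$ [10].

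**Theorem 1.** *Let $K\ge2$ and $a<\lambda K$. There is $c>0$ such that no algorithm with running time $O(D^a)$ decides between $\mathsf H_0$ and $\mathsf H_1$ with probability $2/3$. This holds for coordinates of at most $D^2$ bits, under either one of the following promises.*

*(a) Every component is $(D^c,D^{-c})$-generic.*

*(b) Every component is $(1,2^{-D^c})$-generic, and with probability $0.99$ the first $2^{D^c}$ points are in linear general position.*

*If $K$ is a power of two and $a<\lambda\log_2K$, the same conclusion holds under a promise stronger than both:*

*(c) Promise (b) holds, and every component is $(D^c,2^{-D^c})$-generic.*

*In each case the bound also applies to an algorithm that is told that $\mathsf H_1$ holds and has only to output an integer normal vector of one hyperplane.*

For large $D$, promise (a) implies the hypothesis of Proposition 1 with $r=K$. So under ETH the complexity of discovery from these data is $D^{\Theta(K)}$. Under SETH it lies between $N^{1-\varepsilon}$ and $N^{O(1)}$, where $N=\binom{D+K}{K}$ is the embedding dimension of GPCA. We prove Theorem 1 in §3 and §4.

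## 3 Subspace Representation of a Formula

Consider a system of $L$ clauses and parity equations in $\nu$ Boolean variables. Divide the variables into $m$ equal groups. Identify the assignments of one group with $[q]=\{1,\dots,q\}$, where $q=2^{\nu/m}$. A full assignment is then a point $y\in[q]^m$, and constraint $l$ can be written as
$$c_l(y):=\prod_{b=1}^m c_{l,b}(y_b)-\gamma_l=0. \tag{1}$$
For a clause, $\gamma_l=0$, and $c_{l,b}$ indicates that group $b$ satisfies none of its literals. For a parity equation, $\gamma_l=\pm1$, and $c_{l,b}$ is the sign contributed by group $b$. We also put $c_{0,b}=1$.

### 3.1 The Representation

Fix integers $1\le u\le m$ and $s\ge2$. Let $P$ be the space of polynomials of degree less than $s$, viewed as functions on $[q]$. Define
$$G_b=\operatorname{span}\{c_{l,b}\,p:\ 0\le l\le L,\ p\in P\},\qquad G=G_1\otimes\cdots\otimes G_m .$$
Thus $P\subseteq G_b$ and $\dim G_b\le h:=(L+1)s$.

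A *label* is a pair $(b,v)\in[m]\times[q]$. The labels of an assignment $y$ are the $m$ pairs $(b,y_b)$. A *pattern* $\tau$ is a set of $u$ labels from distinct groups. Write $S(\tau)$ for the set of these groups, and let $\mathbf 1_\tau(y)$ indicate that $y$ has all the labels of $\tau$. We use three spaces of functions on $[q]^m$:
$$W_\tau=\mathbf 1_\tau\cdot\bigotimes_{b\notin S(\tau)}G_b,\qquad F=\sum_\tau W_\tau,\qquad \mathcal C=\sum_{l=1}^L\sum_\tau c_l\,\mathbf 1_\tau\cdot\bigotimes_{b\notin S(\tau)}P. \tag{2}$$

By Eq. (1) we have $\mathcal C\subseteq F$, and every function in $\mathcal C$ vanishes at every solution of the system. The space $F$ also contains the product of any member of $G$ with any function of at most $u$ groups.

**Interpolation.** Suppose that for each $b$ we have a set $\Lambda_b\subseteq[q]$ and a linear operator $A_b$ on $\mathbb R^{[q]}$. Assume that $A_bf$ depends only on $f|_{\Lambda_b}$ and agrees with $f$ on $\Lambda_b$. For $T\subseteq[m]$ define
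$$E_T=\bigotimes_{b\in T}(\mathrm{Id}-A_b)\otimes\bigotimes_{b\notin T}A_b,\qquad \Pi_r=\sum_{|T|\le r}E_T .$$
Note that $\sum_TE_T=\mathrm{Id}$. Let $Y_r$ be the set of $y$ such that $y_b\notin\Lambda_b$ for at most $r$ groups.

**Lemma 1.** *The function $\Pi_rf$ depends only on $f|_{Y_r}$, and it agrees with $f$ on $Y_r$.*

*Proof.* The function $E_Tf$ depends only on the values of $f$ at points with $y_b\in\Lambda_b$ for all $b\notin T$. If $|T|\le r$, these points lie in $Y_r$. Also, $E_Tf(y)=0$ whenever $y_b\in\Lambda_b$ for some $b\in T$. If $|T|>r$, this holds for every $y\in Y_r$. ∎

Our first use of Lemma 1 is to put coordinates on $F$. By Gaussian elimination, choose $\Omega_b\subseteq[q]$ such that the restriction map $G_b\to\mathbb R^{\Omega_b}$ is an isomorphism. Let $X$ be the set of $y$ such that $y_b\notin\Omega_b$ for at most $u$ groups.

**Lemma 2.** *The restriction map $F\to\mathbb R^X$ is an isomorphism, and $q^u\le|X|\le2^mq^uh^m$.*

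*Proof.* Take $\Lambda_b=\Omega_b$, and let $A_b$ be interpolation by $G_b$. Then $\Pi_u$ maps every function into $F$. If $|T|>u$, then $E_T$ annihilates every $W_\tau$, because $T$ contains a group outside $S(\tau)$. Hence $\Pi_u$ is the identity on $F$. The two parts of Lemma 1 now give injectivity and surjectivity. The bounds on $|X|=\dim F$ follow from Eq. (2). ∎

### 3.2 Recovery of a Solution

A linear functional $\pi$ on $F$ *sees* the pattern $\tau$ if it is nonzero on $W_\tau$. The evaluation $\mathrm{ev}_y:f\mapsto f(y)$ sees only patterns made of labels of $y$. The next lemma gives a converse and is the central step of the paper.

**Lemma 3.** *Let $\pi$ be a linear functional on $F$ that vanishes on $\mathcal C$. Suppose that a set $\Lambda$ of at most $s$ labels meets every pattern seen by $\pi$. Then $\pi$ is a linear combination of evaluations at solutions of the system.*

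*Proof.* Let $\Lambda_b=\{v:(b,v)\in\Lambda\}$. Let $A_b$ be Lagrange interpolation on $\Lambda_b$, with $A_b=0$ if $\Lambda_b$ is empty. Since $|\Lambda_b|\le s$, the range of $A_b$ lies in $P$.

We first show that
$$\pi(E_Tf)=0\qquad\text{for } f\in F \text{ and } |T|\ge u. \tag{3}$$
It suffices to take $f=\bigotimes_bf_b$, where $f_b\in G_b$ outside a set $S$ of size $u$. Choose $S'$ of size $u$ with $S\cap T\subseteq S'\subseteq T$. There are three kinds of factors in $E_Tf$.

- For $b\notin T$, the factor $A_bf_b$ lies in $P\subseteq G_b$.
- For $b\in T\setminus S'$ we have $b\notin S$, so the factor $f_b-A_bf_b$ lies in $G_b$.
- For $b\in S'$, the factor vanishes on $\Lambda_b$.

Expand the factors of the third kind in indicator functions. This places $E_Tf$ in a sum of spaces $W_\tau$ with $\tau\cap\Lambda=\emptyset$. The functional $\pi$ sees none of these patterns, which proves Eq. (3).

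Put $\Pi=\Pi_{u-1}$, and let $f$ now be an arbitrary function on $[q]^m$. In each term of $\Pi f$, all but at most $u-1$ factors lie in $P$. Hence
$$\Pi f\in F,\qquad c_l\,\Pi f\in\mathcal C\quad(1\le l\le L). \tag{4}$$
We may therefore define $\hat\pi(f)=\pi(\Pi f)$ on all functions, and write $\hat\pi=\sum_y\omega(y)\,\mathrm{ev}_y$ with real coefficients $\omega(y)$. By Eq. (3), $\hat\pi$ agrees with $\pi$ on $F$.

By Lemma 1, the functions $c_lf$ and $c_l\Pi f$ agree on $Y_{u-1}$, and $\hat\pi$ depends only on values there. With Eq. (4) this gives
$$\hat\pi(c_lf)=\hat\pi(c_l\Pi f)=\pi(c_l\Pi f)=0 .$$
Taking $f$ to be the indicator of a point $y$, we get $\omega(y)c_l(y)=0$ for all $l$ and $y$. Thus $\omega$ is supported on solutions. ∎

We use Lemma 3 when the system has no solution or exactly one solution $y^*$. Every nonzero functional $\pi$ on $F$ is then of one of three types.

- **Type I.** It is nonzero on $\mathcal C$.
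- **Type II.** The solution $y^*$ exists, and $\pi$ is a multiple of $\mathrm{ev}_{y^*}$.
- **Type III.** For every set of at most $s$ labels, $\pi$ sees a pattern disjoint from that set.

### 3.3 Relation to Previous Work

Covering a given point set by lines is NP-hard [14], and exact covering by hyperplanes is intractable when parameterized by their number [15]. Khachiyan proved hardness of testing general position [16]. Hardt and Moitra derived hardness of finding one subspace among outliers from the Small Set Expansion hypothesis [17]. Bhattiprolu *et al.* proved strong inapproximability of the sparsest vector in a real subspace [18]. These results do not concern outlier-free, well-sampled generic data, and they do not determine the dependence on $K$.

For Gaussian mixtures near parallel hyperplanes, there are statistical query lower bounds of the form $D^{\Omega(K)}$ [19], and hardness results from lattice assumptions when $K$ grows [20,21]. Lower bounds for restricted classes of algorithms can be misleading on exact data, where lattice reduction and elementary linear algebra sometimes bypass them [22,23]. Theorem 1 applies to all algorithms. To our knowledge it is the first such bound for noiseless generic data that matches the embedding dimension of GPCA for each fixed $K$.

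Several ingredients are borrowed. Splitting the variables into groups is standard in SETH reductions [12]. The operators $\Pi_r$ come from Gordon's blending interpolation [13]. Functionals that annihilate multiples of the constraints appear in lifting hierarchies such as [24]. The principle that short lists of local assignments force a solution appears, for parameterized constraint satisfaction, in [25]. Our contribution is the space in Eq. (2), Lemma 3, and the generators of §4.

## 4 An Efficient Reduction and Analysis

### 4.1 Outline of the Reduction

A data point is a tuple $\mathbf x=(f_1,\dots,f_K)\in F^K$, written in the coordinates of Lemma 2. If the system has the unique solution $y^*$, the hidden hyperplanes are
$$V_k=\{(f_1,\dots,f_K):f_k(y^*)=0\},\qquad k\in[K]. \tag{5}$$
These are proper subspaces because $1\in F$. Their normals occupy disjoint blocks of coordinates, so they are orthogonal.

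We have to produce points on their union without knowing $y^*$. Take $m=Ku-1$ and color all labels with $K$ colors. Some color $k$ appears on fewer than $u$ labels of $y^*$. If $f_k$ is built from $\mathcal C$ and from patterns of color $k$, then $f_k(y^*)=0$.

A functional of type III, on the other hand, sees many disjoint patterns. Under a random coloring one of them almost certainly has color $k$, so no other linear structure appears. The dimension is about $q^u$ while the number of assignments is $q^{Ku-1}$, which gives the exponent $K$.

### 4.2 Sampling Algorithm

The numbers $K,u,m$ are constants, $\sigma$ is a large integer, and $s=\sigma^{u+3}$. Colors are residues modulo $K$ unless stated otherwise. We give one rule for each promise in Theorem 1. Each rule produces random subspaces $U_1,\dots,U_K\subseteq F$.

**Rule (a).** Let $m=Ku-1$, and choose a uniform color $k_0$. Independently for each label $(b,v)$, give it the color $k_0+b$ with probability $1-1/\sigma$, and a uniform color otherwise. Put
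$$U_k=\mathcal C+\sum\{W_\tau:\text{ every label of }\tau\text{ has color }k\}. \tag{6}$$

**Rule (b).** Let $m=Ku-1$. Choose a uniform residue $k_0$, and an independent fair bit $z(b,v)$ for each label. Put
$$\psi(y)=\sum_{b=1}^m z(b,y_b),\qquad \varphi_k(y)=\prod_{\substack{0\le j\le m\\ j+k_0\equiv k \pmod K}}\bigl(\psi(y)-j\bigr),\qquad U_k=\mathcal C+\varphi_kG. \tag{7}$$
The product has exactly $u$ factors. So $\varphi_k$ is a sum of functions of at most $u$ groups, and $U_k\subseteq F$.

**Rule (c).** Let $u=1$ and $K=2^m$, and identify the colors with $\{0,1\}^m$. Choose independent fair bits $z(b,v)$. Give the label $(b,v)$ all colors whose $b$-th bit differs from $z(b,v)$. Define $U_k$ by Eq. (6).

**Algorithm 1.**

> **Input:** the system in Eq. (1), and one of the three rules.
>
> **Output:** one data point.
>
> 1. Draw $U_1,\dots,U_K$ by the rule, with fresh randomness.
> 2. For each $k$, let $f_k$ be a combination of the generators of $U_k$, with independent uniform coefficients in $[2^\sigma]$.
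> 3. Let $\mathbf x=(f_1|_X,\dots,f_K|_X)\in\mathbb Z^{D_1}$, where $D_1=K|X|$.
> 4. Under rule (a), put $D=D_1$ and output $\mathbf x$. Under rules (b) and (c), put $e=2K(D_1+1)$ and $D=D_1+e$, append $e$ independent uniform elements of $[2^{\sigma D}]$, and output the result.

The generators in step 2 are the product functions that result from Eqs. (2), (6) and (7) when $P$ is spanned by monomials.

### 4.3 Theoretical Analysis of Algorithm 1

We first prove three lemmas. In all of them the system has at most one solution and $\sigma$ is sufficiently large. Write $U=U_1\times\cdots\times U_K$. Given $U$, the point $\mathbf x$ is a linear function of the random coefficients, and the range of this function is $U$. By the Schwartz–Zippel lemma,
$$\Pr[Q(\mathbf x)=0\mid U]\le 2^{-\sigma}\deg Q\qquad\text{if }Q|_U\not\equiv0. \tag{8}$$

For rules (a) and (c), let $J$ be the set of colors carried by fewer than $u$ labels of $y^*$, and put $V_J=\bigcap_{k\in J}V_k$. If there is no solution, put $J=\emptyset$ and $V_J=F^K$.

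**Lemma 4.** *Use rule (a) or (c). Condition on $k_0$ and on the colors of the labels of $y^*$, whenever these exist. Then $\mathbf x$ lies in $V_J$ and is $(\sigma,2^{-\sigma/2})$-generic there.*

*Proof.* If $k\in J$, no pattern of color $k$ consists of labels of $y^*$. All functions in $U_k$ then vanish at $y^*$. Hence $\mathbf x\in V_J$.

Let $Q$ have degree at most $\sigma$ and be nonzero on $V_J$. We bound the probability that $Q|_U\equiv0$. If $Q(0)\ne0$, this cannot happen. Otherwise some homogeneous part of $Q$, of degree $d$ with $1\le d\le\sigma$, is nonzero on $V_J$. Let $B$ be its symmetric $d$-linear form on $F^K$. It suffices to find $d$ vectors of $U$ on which $B$ is nonzero.

The space $V_J$ is a product of subspaces of the $K$ blocks. So there are $\mathbf v_1,\dots,\mathbf v_d\in V_J$, each supported in a single block, with $B(\mathbf v_1,\dots,\mathbf v_d)\ne0$. We replace them one at a time by vectors of $U$, keeping the value nonzero. Colors are revealed only when they are needed.

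Suppose that $\mathbf v_i$ is the next vector and that it lies in block $k$. Fixing the other $d-1$ arguments of $B$ gives a functional $\pi$ on this block, with $\pi(\mathbf v_i)\neq0$. It is determined by the colors revealed so far.

- If $\pi$ has type I, replace $\mathbf v_i$ by a suitable member of $\mathcal C\subseteq U_k$.
- If $\pi$ has type II, the function $\mathbf v_i$ is nonzero at $y^*$, so $k\notin J$. Some pattern $\tau$ of labels of $y^*$ therefore has color $k$. Replace $\mathbf v_i$ by $\mathbf 1_\tau$.
- If $\pi$ has type III, choose successively $\rho=\sigma(K\sigma)^u$ disjoint patterns seen by $\pi$, all avoiding the labels already revealed. Reveal their colors. If one such pattern $\tau$ has color $k$, replace $\mathbf v_i$ by a member of $W_\tau$ on which $\pi$ is nonzero.

The whole process involves at most $m+u\sigma\rho\le s$ labels, including those of $y^*$. So the patterns required in the third case always exist.

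An unrevealed label has color $k$ with probability at least $1/(K\sigma)$, independently of the other labels. Each step therefore fails with probability at most $(1-(K\sigma)^{-u})^\rho\le \exp(-\sigma)$. Together with Eq. (8),
$$\Pr[Q(\mathbf x)=0]\le\sigma \exp(-\sigma)+\sigma2^{-\sigma}\le2^{-\sigma/2}. \qquad ∎$$

Rule (a) occasionally puts a point on two hyperplanes. Rule (b) avoids this. If $y^*$ exists, then $\varphi_k(y^*)=0$ for exactly one index, namely $\kappa\equiv\psi(y^*)+k_0$. This index is uniformly distributed.

**Lemma 5.** *Use rule (b). Condition on $k_0$ and, if $y^*$ exists, on the bits of its labels. Let $V=V_\kappa$ if $y^*$ exists, and $V=F^K$ otherwise. Then $\mathbf x$ lies in $V$ and is $(1,2^{-\sigma/2})$-generic there.*

*Proof.* Membership in $V$ follows from Eq. (7). Let $Q$ be an affine function that is nonzero on $V$. As before, we may assume $Q(0)=0$. Then $Q$ is nonzero on some vector of $V$ supported in a single block $k$. Let $\pi$ be the restriction of $Q$ to that block.

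If $\pi$ has type I, it is nonzero on $U_k$. If it has type II, then $k\ne\kappa$, and hence $\pi(\varphi_k)\ne0$.

Suppose that $\pi$ has type III, and put $\rho=2^u\sigma$. Since $m+u2^m\rho\le s$, the functional sees $2^m\rho$ disjoint patterns that avoid the labels of $y^*$. Among them there are $\tau_1,\dots,\tau_\rho$ with the same set of groups $S$. Choose $g_i'\in\bigotimes_{b\notin S}G_b$ with $\pi(\mathbf 1_{\tau_i}g_i')\ne0$.

For $b\in S$, choose $p_{b,i}\in P$ that equals $1$ at the label of $\tau_i$ in group $b$, and $0$ at the labels of the other $\tau_j$ in that group. This is possible because $\rho\le s$. Put
$$g_i=g_i'\prod_{b\in S}p_{b,i}(y_b)\in G .$$

Now condition also on all bits outside $\tau_1,\dots,\tau_\rho$. The function $g_i$ vanishes at every $y$ that has a label of some $\tau_j$ with $j\ne i$. So $\pi(\varphi_kg_i)$ depends only on the $u$ bits of $\tau_i$, and these $\rho$ numbers are independent.

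The function $\varphi_k$ is a monic polynomial of degree $u$ in $\psi$. Its mixed difference with respect to the $u$ bits of $\tau_i$ is therefore $u!\,\mathbf 1_{\tau_i}$. The corresponding difference of $\pi(\varphi_kg_i)$ is
$$u!\,\pi(\mathbf 1_{\tau_i}g_i)=u!\,\pi(\mathbf 1_{\tau_i}g_i')\ne0 .$$
Thus $\pi(\varphi_kg_i)\neq0$ for at least one of the $2^u$ settings of these bits. It follows that $\pi$ vanishes on $U_k$ with probability at most $(1-2^{-u})^\rho\le \exp(-\sigma)$. Eq. (8) completes the proof. ∎

The last lemma explains step 4, which upgrades genericity to a statement about all subsets of the sample.

**Lemma 6.** *Suppose that a mixture in $\mathbb R^{D_1}$ satisfies $\mathsf H_0$ or $\mathsf H_1$ with $(t,2^{-\sigma/2})$-generic components, where $1\le t\le\sigma$. After the $e$ coordinates are appended, it satisfies the same case in $\mathbb R^D$ with $(t,2^{-\sigma/3})$-generic components. Moreover, the first $n=\lfloor2^{\sigma/8}\rfloor$ points are in linear general position with probability tending to $1$ as $\sigma\to\infty$.*

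*Proof.* Put $\eta=2^{-\sigma/2}$. Regard a polynomial that is nonzero on $V\times\mathbb R^e$ as a polynomial in the new coordinates. One of its coefficients is nonzero on $V$. So it vanishes with probability at most $\eta+t2^{-\sigma D}\le 2^{-\sigma/3}$.

Next condition on the component of each point, and look at the first $D_1$ coordinates. Suppose that $2D_1+2$ points of one component fail to span its subspace affinely. Then at least $D_1+1$ of them lie in the affine hull of their predecessors while that hull is a proper subspace. Each such event has conditional probability at most $\eta$. A union bound shows that this happens for some set of points with probability at most $(4n^2\eta)^{D_1+1}$.

The probability that some point lies on the hyperplane of another component is at most $nK\eta$. Both bounds tend to zero, so assume that neither event occurs.

Let $\mathcal A$ be a set of $D$ or $D+1$ points as in Definition 2. Since $|\mathcal A|\ge e$, it contains $2D_1+2$ points of one component. It therefore spans a hyperplane of $\mathbb R^{D_1}$ in the first case, and all of $\mathbb R^{D_1}$ in the second. In both cases the matrix with columns $(\mathbf x;1)$, $\mathbf x\in\mathcal A$, has rank $|\mathcal A|-e$.

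Join $|\mathcal A|-e$ independent rows of this matrix with the $e$ appended rows. The determinant is a nonzero polynomial of degree $e$ in the appended entries, so it vanishes with probability at most $e\cdot2^{-\sigma D}$. There are at most $2n^{D+1}$ sets $\mathcal A$, and the union bound tends to zero. ∎

**Proof of Theorem 1.** We may assume $a\ge1$, since otherwise the algorithm cannot afford a single point for large $D$. Suppose that an algorithm with running time $O(D^a)$ exists for the value of $c$ chosen below.

*Parameters.* For (a) and (b), take $m=Ku-1$ with $u$ so large that $au/m<\lambda$. For (c), take $u=1$ and $m=\log_2K$, which satisfy the same inequality. Let $\sigma=\lceil q^\delta\rceil$ for a small constant $\delta>0$. Our systems will have $L=\nu^{O(1)}$ constraints, so $h\le q^{(u+4)\delta}$ for large $\nu$.

*Cost of sampling.* The sets $\Omega_b$ are computed once, in time $q\cdot\mathrm{poly}(h,\log q)$. At a given $y\in X$, only the generators of $\varphi_kG$ and the generators whose pattern consists of labels of $y$ can be nonzero. There are at most $2^{m+1}h^m$ of these, and their values have $O(ms\log q)$ bits.

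By Lemma 2 there is therefore a constant $C$, depending only on $K$ and $u$, such that for large $\nu$:

- $q^u\le D\le q^{u+C\delta}$;
- the coordinates in step 3 have at most $q^{C\delta}$ bits;
- the preprocessing, and each execution of steps 1–3, take expected time at most $Dq^{C\delta}$.

Step 4 takes time proportional to the length of its output. The algorithm pays at least $D$ for each point, so one run can be simulated in expected time
$$O\bigl(D^aq^{C\delta}\bigr)=O\bigl(2^{\lambda'\nu}\bigr),\qquad\lambda'=\frac{a(u+C\delta)+C\delta}{m}. \tag{9}$$
Fix $\delta$ so small that $\lambda'<\lambda$ and $(C+1)\delta<1$. Put $c=\delta/(2u+2)$. Then $D^c\le\sqrt\sigma$, and all coordinates have at most $D^2$ bits.

*The promises.* If the system has no solution, Lemmas 4–6 show that Algorithm 1 samples an instance of $\mathsf H_0$ that satisfies the relevant promise.

Suppose that it has exactly one solution. Under rule (b), assign the point to component $\kappa$, and apply Lemmas 5 and 6. Under rule (c), the set $J$ consists of the single color $(z(b,y^*_b))_{b\le m}$, which is uniform. Assign the point to that component, and apply Lemmas 4 and 6.

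Under rule (a), the set $J$ is nonempty because $m<Ku$. Assign the point to a uniformly chosen $\kappa\in J$. The law of the coloring is invariant under cyclic shifts of the colors. Hence $\kappa$ is uniform and independent of $|J|$.

With probability at least $1-m/\sigma$, each label $(b,y_b^*)$ has the color $k_0+b$. In that event $k_0$ occurs $u-1$ times and every other color occurs $u$ times, so $|J|=1$. By Lemma 4, the law of $\mathbf x$ given $\kappa=k$ is $(\sigma,\ m/\sigma+2^{-\sigma/2})$-generic on $V_k$.

Since $D^c\le\sqrt\sigma$, in all three cases we obtain an instance of $\mathsf H_1$ that satisfies the promise for large $\nu$.

*Deciding satisfiability.* Take a $j$-CNF formula, with dummy variables added so that $m$ divides $\nu$. It has $\nu^{O(1)}$ distinct clauses. By the Valiant–Vazirani theorem [26], one can add $O(\nu)$ random parity equations, in polynomial time, so that a satisfiable formula has exactly one solution with probability $\Omega(1/\nu)$. An unsatisfiable formula stays unsatisfiable.

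Draw $O(\nu)$ such systems. For each one, run the supposed algorithm $O(\log\nu)$ times on points from Algorithm 1, stop each run at its time bound, and take the majority answer. Accept if some system gives $\mathsf H_1$.

If the formula is unsatisfiable, every system gives a valid instance of $\mathsf H_0$. If it is satisfiable, then with probability $0.9$ some system gives a valid instance of $\mathsf H_1$. So we decide $j$-SAT with bounded error in time $2^{\lambda'\nu}\nu^{O(1)}$. The number $\lambda'<\lambda$ in Eq. (9) does not depend on $j$. This contradicts the definition of $\lambda$.

*Finding a normal.* By Eq. (5), a normal of $V_k$ gives a nonzero multiple $\pi$ of $\mathrm{ev}_{y^*}$ on block $k$. The functions $1$ and $y\mapsto y_b$ lie in $F$, and $y_b^*=\pi(y_b)/\pi(1)$. Thus $m+1$ inner products produce a candidate assignment, which we check against the formula. The same contradiction follows. ∎

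## 5 Applications

### 5.1 Sample Complexity of Representation Models

Representation models such as those in [1,2,3] are meant to be solved in polynomial time of a degree that does not depend on $K$. The next result applies to every method of this kind, whatever its regularizer or preprocessing.

**Corollary 1.** *Under promise (b), $KD+1$ points suffice to decide between $\mathsf H_0$ and $\mathsf H_1$ for large $D$ if time is unlimited. Now let $\beta\ge1$ and $\gamma\ge0$ satisfy $\beta(\gamma+3)<\lambda K$. For a suitable $c>0$, no method with running time $O(\ell^\beta)$ on inputs of length $\ell$ decides between them from $D^\gamma$ points.*

*Proof.* Under $\mathsf H_1$, some $D+1$ of the $KD+1$ points lie on a hyperplane. Under $\mathsf H_0$, linear general position excludes this. For the second claim, $D^\gamma$ points have length $O(D^{\gamma+3})$, and Theorem 1 applies with $a=\beta(\gamma+3)$. ∎

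Under ETH, a method of fixed polynomial running time therefore needs $D^{\Omega(K)}$ points, although a number linear in $D$ determines the answer.

Membership is also hard. Under $\mathsf H_1$ and promise (b), correct memberships for $KD+1$ points yield a normal vector by Gaussian elimination. This takes time $D^{O(1)}$ with an absolute exponent. So for all sufficiently large $K$, the bound of Theorem 1 applies to membership as well.

### 5.2 Covering and Clustering by Hyperplanes

Any $n$ points of $\mathbb R^D$ can be covered by $\lceil n/D\rceil$ hyperplanes. It is hard to save even one of them, even when a cover of constant size exists.

**Corollary 2.** *Assume ETH, and fix an integer $\gamma\ge2$. For any function $f$, no algorithm with running time $f(K)\,\ell^{o(K)}$ on inputs of length $\ell$ distinguishes between the following sets of $n=D^\gamma$ points:*

- *sets that can be covered by $K$ hyperplanes;*
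- *sets that cannot be covered by fewer than $n/D$ hyperplanes.*

*Proof.* Draw $n$ points from an instance with promise (b). Under $\mathsf H_1$, they are covered by $K$ hyperplanes. Under $\mathsf H_0$, with probability $0.99$ no hyperplane contains more than $D$ of them. Since $\ell=O(D^{\gamma+3})$, the algorithm, repeated a constant number of times, would contradict Theorem 1 for a large fixed $K$. ∎

Here $n/D=n^{1-1/\gamma}$. So for every $\varepsilon>0$, ETH excludes an $n^{1-\varepsilon}$-approximation of the smallest cover in time $f(K)\ell^{O(1)}$, where $K$ is the optimum.

The optimal fitting error with $K$ hyperplanes is zero under $\mathsf H_1$. Hence no algorithm with this running time approximates that error within any finite factor, even if it may use $n/D-1$ hyperplanes.

## 6 Conclusions

We have shown that multi-subspace discovery from algebraically generic data has complexity $D^{\Theta(K)}$ under ETH, and that the exponent is at least $K$ under SETH. Exact data, unlimited samples, equal weights and orthogonal normals do not remove this cost. A faster method must assume more, such as independence of the subspaces or a model for the points inside them.

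Three questions remain open. The first is the exact exponent, which lies between $K$ and a constant multiple of $K$. The second concerns promise (c), which combines the strong forms of both notions of general position. Under it we exclude running times $f(K)D^{O(1)}$, but our exponent is only $\log_2K$. The third concerns exact real samples from a density, which are not covered because our instances have finite precision.
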